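# Limits of Estimating α-Rank by Greedy Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Rashid, Zhang and Ciosek (2021) estimate the α-rank of a game with two greedy query rules, αIG and αWass, but prove regret bounds only for non-adaptive policies. We determine how far those bounds extend to the greedy rules. We consider single-population, infinite-α α-rank with vanishing perturbation, an i.i.d. Gaussian prior, bounded observations, and objectives evaluated exactly on all payoff entries.

First, suppose αIG conditions on each hallucinated payoff more than once, as in all of their experiments. Then its regret stays above a positive constant on every game. Second, suppose the game has ties, but only between strategies of zero α-rank mass. With one observation per query, αIG with a single conditioning has regret $T^{-\kappa+o(1)}$, and αWass has regret $T^{-\kappa/2+o(1)}$. The exponent $\kappa$ is an explicit shortest-path distance, which is finite whenever every comparison can produce an upset. Round-robin sampling has exponentially small regret on the same games.

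## 1 Introduction

Evaluating a population of trained agents requires playing matches between them, and matches are expensive. If the goal is the α-rank (Omidshafiei et al. 2019), many matches are also unnecessary, because the ordering of the weak agents does not affect the answer.

Rashid, Zhang and Ciosek (2021), henceforth RZC, exploit this with a Bayesian method. For each payoff entry, they hallucinate an observation and compute the resulting belief over α-ranks. Their rule αIG selects the entry that lowers the entropy of this belief the most. Their rule αWass selects the entry that moves it furthest in Wasserstein distance. To make the scores easier to tell apart, they condition on each hallucinated observation $N_c=100$ times.

Their theory concerns two other policies, whose queries do not depend on the observed payoffs. When all payoffs differ by at least $\Delta$, one has regret $T\exp(-\Omega(\sqrt[3]{\Delta^2T}))$ and the other has vanishing regret. It is natural to hope that the adaptive rules do at least as well. We show that they can do much worse.

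**Contributions:** We work with the single-population, infinite-α α-rank with vanishing perturbation, an i.i.d. Gaussian prior, bounded observations, and objectives evaluated exactly on all entries. For one observation per query, we prove the following.

| Rule | Games | Regret after $T$ queries |
|---|---|---|
| αIG, $N_c\ge2$ | all | at least $c>0$ |
| αIG, $N_c=1$ | with ties, all outside the top cycle | $T^{-\kappa+o(1)}$ |
| αWass, any $N_c$ | with ties, all outside the top cycle | $T^{-\kappa/2+o(1)}$ |
| Round robin | no tie in the top cycle | at most $C\exp(-cT)$ |

In the first case, αIG never settles even one pairwise comparison. In the next two, $\kappa\in(0,\infty]$ is the cost of the cheapest sequence of upsets that carries a tied strategy into the top cycle. The last row is an elementary baseline.

## 2 Background

**Single-Population α-Rank.** There are $n\ge2$ strategies and $m=\binom n2$ pairs of them. Under a payoff matrix $M$, strategy $i$ *beats* $j$ if $M(i,j)>M(j,i)$, and the two *tie* if equality holds.

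Consider the Markov chain that jumps from $i$ to $j$ at rate $1$ if $j$ beats $i$, and at rate $1/2$ if they tie. Any two states communicate in at least one direction, so the stationary distribution is unique. This distribution is the α-rank $f(M)$. It is the limit as $\epsilon\to0$ of the perturbed definition in RZC.

**Top Cycle.** A nonempty set of strategies is *dominant* if each member beats each non-member. Dominant sets are nested, and the smallest is the *top cycle* $K(M)$. It is the support of $f(M)$. A pair *touches* a set if at least one of its two strategies lies in the set. Changing the outcomes of pairs that do not touch $K(M)$ changes neither $K(M)$ nor $f(M)$.

A *tournament* $s\in\{\pm1\}^m$ specifies a winner for each pair. We write $f(s)$ and $K(s)$ for its α-rank and top cycle, and $s^e$ for $s$ with pair $e$ reversed. A strategy lies in $K(s)$ exactly when it reaches every other strategy by a chain of wins.

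**Wasserstein Divergence.** We write $\mathcal W$ for the Wasserstein distance between beliefs over α-ranks, with cost $\frac12\|x-y\|_1$.

## 3 Related Work

Rowland et al. (2019) bound the sample complexity of α-rank using confidence intervals, and Du et al. (2021) exploit low-rank payoffs. Neither studies the greedy rules. For tournaments, the α-rank is the vector of Markov scores, whose support and monotonicity properties are classical (Laslier 1997).

Frazier and Powell (2011) and Bect, Bachoc and Ginsbourger (2019) give conditions for the consistency of Bayesian sampling rules. The latter use the fact that uncertainty is a supermartingale, a property that repeated conditioning destroys for the hallucinated belief. Nguyen, Low and Jaillet (2022) and Kirsch (2026) discuss other acquisition scores whose terms do not come from one joint distribution. Yarotsky (2013) constructs particular functions on which expected improvement is inconsistent. Our inconsistency result holds for every instance.

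### Underestimation and Ties in Bandits

The closest precursor of our second result is Komiyama (2022). He exhibits a three-armed bandit on which the Bayes-optimal identification policy has at least polynomial simple regret: the best arm is underestimated early, and two tied arms then absorb the budget. Our lower bound uses this mechanism.

We add a matching upper bound, and so obtain the exact exponent for every game in the class. The upper bound has to rule out all cheaper ways of misleading the rule, even though different tournaments can share an α-rank. Our cost for a single upset is a ratio of divergences, like the regret-tail exponents that Fan and Glynn (2021) obtain for cumulative regret.

## 4 Method

**Payoffs: Ground Truth and Belief.** The model treats the $n^2$ entries as i.i.d. $\mathcal N(\mu_0,\sigma_0^2)$, observed with Gaussian noise of variance $\sigma^2$. This is the default model of RZC.

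The true payoff matrix $M_\star$ is fixed. Actual observations are independent, and those of entry $a$ are identically distributed with mean $M_\star(a)$. All observations lie in $[\mu_0-B,\mu_0+B]$. This covers the clipped noise in RZC's theory and the Bernoulli outcomes in their experiments.

**Picking Payoffs to Query.** Let $P$ be the current belief over the α-rank $r$. To score entry $a$, draw one observation from its predictive distribution. Let $P'$ be the belief after conditioning on $N_c$ copies of that observation. The *gains* of $a$ under the two rules are

$$
G^{\rm IG}(a)=\mathbb H(P)-\mathbb E\,\mathbb H(P'),\qquad G^{\rm W}(a)=\mathbb E\,\mathcal W(P,P').
$$

For $N_c=1$, the first is the mutual information between $r$ and the observation. Each rule queries an entry of maximal gain and observes it $N_r$ times. As in RZC, the maximum ranges over all entries, including the diagonal. Among maximizers, a least-queried entry is chosen.

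We evaluate the gains exactly. RZC's implementation estimates them by Monte Carlo, and we do not model the exploration caused by those estimation errors.

## 5 Theoretical Results

**Notions of Regret.** Let $P_T$ be the belief after $T$ queries and let $r_{\rm GT}=f(M_\star)$. We use the two regrets that appear in RZC's bounds,

$$
J_T^B=1-\mathbb E\max_yP_T(y),\qquad J_T^F=1-\mathbb E\,P_T(r_{\rm GT}).
$$

Expectations are over observations from $M_\star$. Always $J_T^B\le J_T^F$.

**Regret Bounds.** Repeated conditioning makes the hallucinated means vary more than a Bayesian update would. For a comparison that is already fairly certain, this creates spurious doubt and raises the expected entropy. The rule then prefers an entry that tells it nothing.

**Proposition 1 [Inconsistency Under Repeated Conditioning].** *Run αIG with $N_c\ge2$ and any $N_r\ge1$.*

*(a) There is $c>0$, depending only on $n,N_c,N_r,B,\sigma,\sigma_0$, such that $J_T^F\ge J_T^B\ge c$ for every game and every $T$.*

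*(b) On every run and for every pair, the posterior probabilities of both outcomes stay bounded away from zero. Consequently, almost surely, every untied pair has an entry that is queried only finitely often.*

We now turn to the remaining versions of the rules. Suppose $i$ beats $j$ in $M_\star$, and let $e=\{i,j\}$. Let $X_e$ be an observation of $(i,j)$ minus an independent observation of $(j,i)$. Define

$$
I_e(x)=\sup_{t\in\mathbb R}\big(tx-\log\mathbb E\exp(tX_e)\big),\qquad
\kappa_e=\inf_{x<0}\frac{4\sigma^2I_e(x)}{x^2}.
$$

Hoeffding's lemma gives $\kappa_e>0$. Moreover, $\kappa_e$ is finite exactly when an *upset* $X_e<0$ has positive probability.

Let a step from one strategy to another cost $0$ if the first beats or ties the second, and $\kappa_e$ if it loses. Define $\kappa$ as the least cost of a path from a strategy involved in a tie to $K_\star=K(M_\star)$.

**Proposition 2 [Exact Regret Exponents].** *Suppose $M_\star$ has at least one tie, and no tie within $K_\star$. Let $N_r=1$. Set $\beta=1$ for αIG with $N_c=1$, and $\beta=1/2$ for αWass with any fixed $N_c\ge1$. Then*

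$$
\lim_{T\to\infty}\frac{-\log J_T^B}{\log T}=\lim_{T\to\infty}\frac{-\log J_T^F}{\log T}=\beta\kappa\in(0,\infty].
$$

For comparison, RZC's policy $\pi_{\rm IGM}$ reduces to round robin under this prior. On any game without a tie in its top cycle, it satisfies

$$
J_T^F\le C\exp(-cT).\tag{1}
$$

The constants depend on the game only through the smallest margin $|M_\star(i,j)-M_\star(j,i)|$ among pairs touching $K_\star$.

RZC's separability assumption excludes exact ties, but near ties cause the same difficulty.

**Corollary 1 [Separable Games].** *In Proposition 2, suppose observations are Bernoulli with means in $(0,1)$. For all sufficiently small $\Delta$, every Bernoulli game with entries within $\Delta$ of $M_\star$ has*

$$
J_T^B\ge T^{-2\beta\kappa-o(1)}\exp(-C\Delta^2T),
$$

*where $C$ and the $o(1)$ term do not depend on the perturbation. Round robin satisfies (1) uniformly over these games.*

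Thus a small margin between two irrelevant strategies limits the exponential rate of the greedy rules, but not that of round robin.

## 6 Examples

**Good-Bad Games.** In RZC's game "2 Good, 2 Bad", one good agent beats the other and the two bad agents tie. The good agents beat the bad ones with probability $p=1$. Hence $\kappa=\infty$, and this benchmark cannot show the polynomial slowdown.

For any $p\in(1/2,1)$, however, Hoeffding's lemma and the choice $x=-1$ give

$$
4\sigma^2\le\kappa\le8\sigma^2\log\frac1{1-p}.
$$

At $p=1/2$ we have $I_e(x)\sim x^2$ as $x\to0$, so $\kappa\to4\sigma^2$ as $p\downarrow1/2$. RZC use $\sigma^2=1/4$ for αWass on this game. Its regret exponent can therefore be arbitrarily close to $1/2$.

**Where αIG Stops.** We have not optimized the constant in Proposition 1. The following calculation illustrates its size and is not used in the proofs. Take $n=2$, and let $\Phi(z)$ be the confidence in the leader, where $\Phi$ and $\phi$ are the standard normal distribution function and density. To first order in the posterior variance, the expected change in entropy has the sign of

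$$
(N_c-1)\,z\log\frac{\Phi(z)}{\Phi(-z)}-N_c\frac{\phi(z)}{\Phi(z)\Phi(-z)}.
$$

For $N_c=100$, this becomes positive at $z\approx1.05$, a confidence of about 85%.

## 7 Conclusions

In the setting studied, RZC's guarantees do not transfer to their greedy rules. Repeated conditioning makes exact αIG inconsistent, although it leaves the exponent of αWass unchanged. With a single conditioning, irrelevant ties reduce both rules to polynomial rates whenever $\kappa<\infty$. Reserving a fixed fraction of queries for round robin restores (1). Correlated priors and multiple populations are not covered by our results.

## References

- Bect, J.; Bachoc, F.; Ginsbourger, D. 2019. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*.
- Dembo, A.; Zeitouni, O. 1998. *Large Deviations Techniques and Applications*. Springer.
- Du, Y.; Yan, X.; Chen, X.; Wang, J.; Zhang, H. 2021. Estimating α-rank from a few entries with low rank matrix completion. *ICML*.
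- Erkip, E.; Cover, T. 1998. The efficiency of investment information. *IEEE Trans. Inf. Theory*.
- Fan, L.; Glynn, P. 2021. The fragility of optimized bandit algorithms. arXiv:2109.13595.
- Frazier, P.; Powell, W. 2011. Consistency of sequential Bayesian sampling policies. *SIAM J. Control Optim.*
- Kirsch, A. 2026. Self-consistent mixture marginals for lookahead active learning and experimental design. arXiv:2612.01381.
- Komiyama, J. 2022. Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification. arXiv:2202.05193.
- Laslier, J.-F. 1997. *Tournament Solutions and Majority Voting*. Springer.
- Nguyen, Q. P.; Low, B. K. H.; Jaillet, P. 2022. Rectified max-value entropy search for Bayesian optimization. arXiv:2202.13597.
- Omidshafiei, S.; et al. 2019. α-Rank: Multi-agent evaluation by evolution. *Scientific Reports*.
- Rashid, T.; Zhang, C.; Ciosek, K. 2021. Estimating α-rank by maximizing information gain. *AAAI*. arXiv:2101.09178.
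- Rowland, M.; et al. 2019. Multiagent evaluation under incomplete information. *NeurIPS*.
- Yarotsky, D. 2013. Examples of inconsistency in optimization by expected improvement. *J. Global Optim.*

## Appendix: Proofs

**Notation.** Shift payoffs so that $\mu_0=0$, and put $\lambda=\sigma^2/\sigma_0^2$. After $k$ observations, an entry has posterior variance $\sigma^2/(k+\lambda)$. Its posterior mean is the sum of its observations divided by $k+\lambda$.

Order each pair $e=\{i,j\}$ so that $\Delta_e=M_\star(i,j)-M_\star(j,i)\ge0$. Under the belief, the differences $\theta_e=M(i,j)-M(j,i)$ are independent with laws $\mathcal N(\mu_e,V_e)$, where $|\mu_e|\le2B$. Their signs form a tournament $s$, and $r=f(s)$. We write $P$ for posterior probability and use the following quantities.

- $z_e=\mu_e/\sqrt{V_e}$, $p_e=\Phi(z_e)$ and $q_e=\Phi(-|z_e|)$.
- $k_e$ is the smaller of the two observation counts in $e$, so $V_e\asymp1/(k_e+1)$. The counts are *balanced* if they differ by at most one.
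- $Q=1-\max_yP(r=y)$.
- $\hat s$ is a most likely tournament, and $q^*$ is the largest $q_e$ over pairs touching $K(\hat s)$.
- $P_0$ and $P_1$ are the laws of $r$ given the more likely and the less likely outcome of the pair under discussion.
- $w_e=P(f(s)\ne f(s^e))$ and $\chi_e=\operatorname{Var}\big(P(s_e=+1\mid r)\big)$.

Given all other signs, $r$ either reveals $s_e$ or says nothing about it, and the first case has probability $w_e$. Extra conditioning can only increase the variance of a conditional probability and reduce the error of the best guess of $r$. Therefore

$$
\chi_e\le w_eq_e\le Q.\tag{2}
$$

We write $h$ for binary entropy and $\mathrm{kl}$ for binary relative entropy, in nats. Positive constants $c,C$ may change between lines. In Lemmas 1–5 and 6(a), stated later, they do not depend on the game.

### Inconsistency Under Repeated Conditioning

**Proof of Proposition 1.** (a) Let $e$ touch $K(\hat s)$ and put $y=f(\hat s^e)$. By Lemma 1, $y\ne f(\hat s)$ and $P(y)\le mq^*$. Also $P_1(y)\ge2^{-m}$. Lemma 3 therefore gives a constant $q_0\in(0,1/2)$ such that no pair touching $K(\hat s)$ is queried when $q^*\le q_0$. Once this inequality holds, neither $K(\hat s)$ nor $q^*$ ever changes again.

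Initially $q^*=1/2$. As long as $q^*>q_0$, Lemma 1(b) gives $Q\ge2^{-m}q_0$. By Lemma 6(a), one query changes the probability of each tournament by a bounded factor, and hence changes $Q$ by a bounded factor. So if $q^*$ ever falls to $q_0$ or below, it freezes at a value at least $Q/m\ge c$. Thereafter $Q\ge2^{-m}c$. Since $J_T^B=\mathbb EQ_T$, this proves (a).

(b) For $p\in[0,1]^m$, call $e$ *settled* if $p_e\in\{0,1\}$. Let $\mathcal S(p)$ be the set of tournaments with positive probability under $p$, and let $A(p)$ be the union of their top cycles.

Suppose some limit point of the beliefs along a run has a settled pair. Choose such a limit point $\bar p$ with $|A(\bar p)|$ minimal. Let $E$ be the set of its settled pairs that touch $A(\bar p)$. By Lemma 1(c), $E$ contains every pair between $A(\bar p)$ and its complement. If that complement is empty, $E$ contains every settled pair. In both cases $E$ is nonempty. Each pair in $E$ is queried infinitely often, since otherwise its probability would eventually be a constant in $(0,1)$.

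Take a sequence of times along which the belief tends to $\bar p$. Advance each time to just before the next query of a pair in $E$. Along a subsequence, the queried pair is a fixed $e$, and the beliefs converge to some $p'$ that agrees with $\bar p$ on $E$.

The set $A(\bar p)$ is dominant throughout $\mathcal S(p')$, so $A(p')\subseteq A(\bar p)$. Minimality forces equality. Thus $e$ is settled in $p'$ and touches $A(p')$. Lemma 1(c) supplies $s\in\mathcal S(p')$ with $y=f(s^e)\notin f(\mathcal S(p'))$. Along the subsequence, $q_e\to0$ and $P(y)\to0$, while $P_1(y)$ stays bounded away from zero. Lemma 3 eventually forbids querying $e$, a contradiction.

Finally, if both entries of an untied pair were queried infinitely often, the strong law would give $z_e\to\infty$. ∎

### Exact Regret Exponents

**Proof of Proposition 2.** By Lemma 5, counts remain balanced. By Lemmas 4 and 5, the maximal gain at any time up to $T$ is at least

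$$
cT^{-\beta}Q>0.\tag{3}
$$

In particular, diagonal entries are never queried.

Draw the infinite sequence of observations for each entry in advance. For an untied pair, let $\Lambda_e$ be the supremum of $-\log p_e$ over all balanced counts. These variables are independent.

*Lower bound.* Assume $\kappa<\infty$. Choose a cheapest path that is simple, has only its first strategy $i_0$ involved in a tie, and has only its last strategy in $K_\star$. Let $R$ be the set of pairs at which it steps from a loser to a winner, so that $\sum_{e\in R}\kappa_e=\kappa$.

Form a tournament $s^\circ$ by reversing $R$ in the true game and resolving ties arbitrarily. In $s^\circ$, strategy $i_0$ reaches the whole path by wins, then all of $K_\star$, and then every remaining strategy. So $i_0\in K(s^\circ)$. By Lemma 1(a), reversing a tied pair containing $i_0$ changes the α-rank of $s^\circ$.

Fix $\delta>0$ and put $\gamma=\beta+(m+1)\delta$. Consider these independent events, one for each pair.

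- For tied $e$: $q_e\ge T^{-\delta}$ at all balanced counts up to $T$.
- For untied $e\notin R$: $\Lambda_e\le\delta\log T$.
- For $e\in R$: the event of Lemma 6(d), with $L=\gamma\log T$.

Events of the first two kinds have probability tending to one, by Lemma 6(b) and (c). For large $T$, the intersection therefore has probability at least $\frac12T^{-\gamma(\kappa+m\delta)}$.

Work on this intersection. Suppose no pair $e\in R$ has yet passed the counts $(\ell_e,\ell_e)$ of Lemma 6(d). Then $s^\circ$ and its modification at the tied pair both have posterior probability at least $T^{-m\delta}$. Hence $Q\ge T^{-m\delta}$, and by (3) the maximal gain is at least $cT^{-\gamma+\delta}$.

A pair $e\in R$ with counts $(\ell_e,\ell_e)$ has gain at most $Ch(q_e)\le CT^{-\gamma}\log T$, by Lemma 5. It is therefore not queried. By induction, no pair in $R$ passes these counts by time $T$. We obtain

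$$
J_T^B\ge\tfrac12T^{-\gamma(\kappa+m\delta)-m\delta}.
$$

Letting $\delta\downarrow0$ gives the required lower bound.

*Upper bound.* Fix $\delta\in(0,\beta)$ and finite numbers $0<\kappa'_e<\kappa_e$. Let $D(i)$ be the distance from $i$ to $K_\star$ with these costs. Let $\kappa'>0$ be its minimum over strategies involved in ties. By Lemma 6(b), Lemma 6(c) and Markov's inequality, both of the following hold except with probability $CT^{-\kappa'(\beta-\delta)}$:

$$
\sum_{e\text{ untied}}\kappa'_e\Lambda_e\le\kappa'(\beta-\delta)\log T,\tag{4}
$$

$$
\Big|z_e-\Delta_e\sqrt{k_e/(2\sigma^2)}\Big|\le\log T\quad\text{for all $e$ and all balanced counts up to $T$.}\tag{5}
$$

Assume (4) and (5), and let $T$ be large.

*Step 1: a set without ties remains plausibly dominant.* For $0\le x<\kappa'$, no tied pair touches $A_x=\{i:D(i)\le x\}$. Let $\partial A_x$ be the set of pairs with exactly one member in $A_x$. In the true game that member wins, since otherwise the other would be at least as close to $K_\star$. A pair $e$ belongs to $\partial A_x$ for an interval of $x$ of length at most $\kappa'_e$. Hence

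$$
\int_0^{\kappa'}\sum_{e\in\partial A_x}\Lambda_e\,dx\le\sum_{e\text{ untied}}\kappa'_e\Lambda_e.
$$

By (4), some $A=A_x$ has $\sum_{e\in\partial A}\Lambda_e\le(\beta-\delta)\log T$. At all times, therefore,

$$
P(A\text{ is dominant})\ge T^{-\beta+\delta}.\tag{6}
$$

*Step 2: the belief concentrates.* Some pair receives at least $T/m$ of the first $T$ queries. Consider the moment just before the last of them. By Lemma 5, the chosen entry has gain at most $CT^{-\beta}Q\log(3/Q)$.

Suppose $Q\ge\exp(-\log^4T)$ at this moment. By Lemma 4 and (6), some pair $e$ touching $A$ has $\chi_e\ge cT^{-\beta+\delta}Q$. By (2), $q_e\ge\exp(-2\log^4T)$, so $|z_e|\le2\log^2T$. Since $e$ is untied, (5) gives $k_e\le C\log^4T$. By Lemma 5, one of its entries has gain at least

$$
cT^{-\beta+\delta}Q/\log^4T>CT^{-\beta}Q\log(3/Q).
$$

This contradicts greedy selection. Thus $Q<\exp(-\log^4T)$.

*Step 3: it concentrates on the truth.* At that moment, Lemma 1(b) gives $|z_e|\ge\log^2T$ for every pair touching $K(\hat s)$. By (5), each of these pairs is untied and correctly oriented in $\hat s$. Consequently $K(\hat s)=K_\star$.

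Counts only increase, so (5) also gives $z_e\ge\log^2T-2\log T$ for these pairs at time $T$. It follows that

$$
J_T^F\le CT^{-\kappa'(\beta-\delta)}+m\,\Phi(-\log^2T+2\log T).
$$

The last term decays faster than any power of $T$. Let $\delta\downarrow0$ and $\kappa'_e\uparrow\kappa_e$. Since $J_T^B\le J_T^F$, the proposition follows. ∎

**Proof of (1).** Suppose every entry is observed a fixed positive fraction of the time. Apply Hoeffding's inequality with a union bound over counts. Except with probability $C\exp(-cT)$, every pair touching $K_\star$ has $z_e\ge c\sqrt T$. The posterior probability of $r\ne r_{\rm GT}$ is at most the sum of $\Phi(-z_e)$ over these pairs. ∎

**Proof of Corollary 1.** Let $\mathcal L$ be the likelihood ratio of the history under $M_\star$ to that under the perturbed game $M$. Each observation has chi-squared divergence at most $C\Delta^2$, so $\mathbb E_M\mathcal L^2\le\exp(C\Delta^2T)$. By Cauchy–Schwarz and $0\le Q_T\le1$,

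$$
(\mathbb E_{M_\star}Q_T)^2\le\mathbb E_MQ_T\cdot\exp(C\Delta^2T).
$$

Apply Proposition 2. Small perturbations preserve $K_\star$ and keep the margins touching it bounded below, so (1) is uniform. ∎

### Supporting Lemmas

**Lemma 1 [Reversing One Pair].**

*(a) Suppose $j$ beats $i$ in $s$, and $e=\{i,j\}$ touches $K(s)$. Then $f(s^e)_i>f(s)_i$.*

*(b) We have $2^{-m}q^*\le Q\le P(r\ne f(\hat s))\le mq^*$.*

*(c) Let $\mathcal S$ consist of all tournaments with prescribed outcomes on some pairs, and let $A$ be the union of their top cycles. Then $A$ is dominant in every member of $\mathcal S$. If a prescribed pair $e$ touches $A$, some $s\in\mathcal S$ has $f(s^e)\notin f(\mathcal S)$.*

*Proof.* (a) The winner $j$ lies in $K(s)$, so $i$ reaches every strategy by wins in $s^e$. Thus $f(s^e)_i>0$, which suffices if $i\notin K(s)$.

Otherwise, put $y=f(s)$ and $y'=f(s^e)$, and let $\mathcal G,\mathcal G'$ be the two generators. Let $\tau$ be the expected hitting time of $i$ under $\mathcal G$. Then $\mathcal G\tau=-1$ away from $i$, and stationarity of $y$ determines its value at $i$. This gives

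$$
\mathcal G\tau=-1+\mathbf 1_i/y_i,\qquad \mathcal G'\tau=\mathcal G\tau-\tau(j)(\mathbf 1_i+\mathbf 1_j).
$$

Integrating against $y'$ yields $y'_i/y_i=1+\tau(j)(y'_i+y'_j)>1$.

(b) The upper bound is a union bound. If $e$ attains $q^*$, then $\hat s$ and $\hat s^e$ have different α-ranks, and each has probability at least $2^{-m}q^*$. This gives the lower bound.

(c) Suppose $i\notin A$ beats $j\in A$ in some member. Take a member whose top cycle contains $j$, and orient this pair in favor of $i$. The result lies in $\mathcal S$ and has $i$ in its top cycle, a contradiction.

Now let $j$ beat $i$ in the prescribed pair $e$. Then $j\in A$. Among members with $j\in K(s)$, choose one maximizing $f(s)_i$. Members with $j\notin K(s)$ give $i$ zero mass. By (a), $f(s^e)_i$ exceeds the mass of $i$ in every member of $\mathcal S$. ∎

We use the Gaussian strong data processing inequality (Erkip and Cover 1998). If $U,Y$ are jointly Gaussian with correlation $\rho$, and $Z$ is a discrete function of $U$, then $\mathbb I(Z;Y)\le\rho^2\,\mathbb H(Z)$.

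**Lemma 2 [Hallucinated Beliefs].** *Consider an entry of pair $e$ with posterior variance $v$. Drop the subscript $e$ and put $u=v^2/V\le V$. Let $q'$ be the hallucinated probability of the currently less likely outcome, and let $\bar q=\mathbb Eq'$.*

*(a) We have $\mathbb E\,\mathrm{kl}(q'\|q)\le Cu\,h(q)$ and $\mathbb E|q'-q|\le C\sqrt u\,h(q)$.*

*(b) If $N_c\ge2$ and $|z|\ge1$, then $\bar q-q\ge cu\,h(q)$.*

*Proof.* The Gaussian update gives the hallucinated law $\mathcal N(\mu+\xi,V-d)$ for $\theta$, where

$$
\xi\sim\mathcal N(0,d+b),\qquad d=\frac{N_cv^2}{N_cv+\sigma^2},\qquad b=\frac{N_c(N_c-1)\sigma^2v^2}{(N_cv+\sigma^2)^2}.\tag{7}
$$

This is the conditional law, given $\xi$, of an auxiliary variable $\tilde\theta\sim\mathcal N(\mu,V+b)$. Therefore

$$
\bar q=\Phi\big(-|z|/\sqrt{1+b/V}\big).
$$

We have $d\asymp v^2$. Also $b=0$ for $N_c=1$, and $b\asymp v^2$ otherwise. Boundedness of $\mu$ gives $u(1+z^2)\le V+\mu^2\le C$. Since $\phi(x)/\Phi(-x)\asymp1+x$ for $x\ge0$,

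$$
\log(\bar q/q)\asymp(b/V)\,|z|(1+|z|)\le C.
$$

Together with $h(q)\asymp q(1+z^2)$, this proves (b). It also shows that $q\le\bar q\le Cq$ and $\bar q-q\le Cu\,h(q)$. By the strong data processing inequality,

$$
\mathbb E\,\mathrm{kl}(q'\|q)=\mathbb I(\operatorname{sign}\tilde\theta;\xi)+\mathrm{kl}(\bar q\|q)
\le\frac{d+b}{V+b}\,h(\bar q)+\frac{2(\bar q-q)^2}{q}\le Cu\,h(q).
$$

Finally, $|q'-q|\le\sqrt{2(q'+q)\,\mathrm{kl}(q'\|q)}$. Cauchy–Schwarz and $q\le h(q)$ complete (a). ∎

**Lemma 3 [Confident Pairs Are Refused].** *For $N_c\ge2$, there is a constant $\Gamma_0$ with the following property. If $|z_e|\ge1$ and some α-rank $y$ satisfies $P_1(y)\log(1/P(y))\ge\Gamma_0$, then αIG queries neither entry of $e$.*

*Proof.* Write $q=q_e$. Since $P'-P=(q'-q)(P_1-P_0)$,

$$
\mathbb H(P')-\mathbb H(P)=(q'-q)\Gamma-\mathrm{KL}(P'\|P),\qquad
\Gamma=\sum_x\big(P_1(x)-P_0(x)\big)\log\frac1{P(x)}.
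$$

As $P\ge P_0/2$, we have $\sum_xP_0(x)\log(1/P(x))\le\mathbb H(P_0)+\log2\le m$. Hence $\Gamma\ge\Gamma_0-m$. Data processing gives $\mathrm{KL}(P'\|P)\le\mathrm{kl}(q'\|q)$. For sufficiently large $\Gamma_0$, Lemma 2 now yields

$$
\mathbb E\,\mathbb H(P')-\mathbb H(P)\ge u\,h(q)\big(c(\Gamma_0-m)-C\big)>0.
$$

Both entries of $e$ have negative gain, whereas a diagonal entry has gain zero. ∎

**Lemma 4 [Some Pair Is Informative].** *For every nonempty set $A$ of strategies, some pair $e$ touching $A$ has $\chi_e\ge c\,Q\,P(A\text{ is dominant})$.*

*Proof.* We first show that, for any $p\in[0,1]^m$, $Q=0$ if all $\chi_e$ vanish. In that case, the average generator given $r=y$ equals the unconditional average generator, for every $y$ of positive probability. The vector $y$ is stationary for each generator in the conditional average, and hence for the average itself. The averaged chain has a unique stationary distribution, because any two states communicate in at least one direction. So there is only one such $y$.

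Each $\chi_e=\sum_yP(y)(P(s_e=+1\mid y)-p_e)^2$ is continuous in $p$, since the term for $y$ is at most $P(y)$. By compactness, there is $c_1\in(0,1)$ such that

$$
Q\ge2^{-m}/(4m)\quad\Longrightarrow\quad\max_e\chi_e\ge c_1.\tag{8}
$$

For any event $F$ determined by $r$, Jensen's inequality gives

$$
\chi_e\ge P(F)\big(P(s_e=+1\mid F)-p_e\big)^2.\tag{9}
$$

Choose a nonempty $A'\subseteq A$ with $P(K(s)=A')\ge2^{-n}P(A\text{ is dominant})$. Suppose some pair between $A'$ and its complement is won by the outsider with probability at least $c_1/(2m)$. That outcome is impossible on $F=\{K(s)=A'\}$, so (9) proves the lemma.

Otherwise, $K(\hat s)\subseteq A'$, and $A'$ is dominant with probability at least $1-c_1/2$. There are two cases.

If $q^*>1/(4m)$, Lemma 1(b) and (8) give a pair with $\chi_e\ge c_1$. It touches $A'$, since any other pair has $\chi_e\le w_e\le c_1/2$.

If $q^*\le1/(4m)$, let $e$ attain $q^*$ and take $F=\{r\ne f(\hat s)\}$. Then $Q\le P(F)\le mq^*$. By Lemma 1(a), $F$ occurs whenever $e$ is the only reversed pair touching $K(\hat s)$. This has probability at least $3q^*/4$. Thus

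$$
P(s_e\ne\hat s_e\mid F)-q^*\ge\frac3{4m}-\frac1{4m},
$$

and (9) gives $\chi_e\ge Q/(4m^2)$. ∎

**Lemma 5 [Size of the Gains].** *For the rules in Proposition 2, the less-queried entry of a pair $e$ has gain at least that of the other entry. Its gain $G_e$ satisfies*

$$
cV_e^\beta\chi_e\le G_e\le CV_e^\beta w_eh(q_e)\le CV_e^\beta Q\log(3/Q).
$$

*Proof.* Kantorovich–Rubinstein duality gives $G^{\rm W}=\mathcal W(P_0,P_1)\,\mathbb E|q'-q|$.

*Monotonicity.* Fix $\mu$ and $V$ in (7). Increasing $d$ at fixed $b$ reveals more of the same variable $\tilde\theta$, so it produces a mean-preserving spread of $q'$. Neither gain decreases, because each is the expectation of a convex function of $q'$.

For αWass we must also increase $b$ at fixed $d$. By symmetry, assume $z\ge0$. The hallucinated score is normal with mean $\bar z=\mu/\sqrt{V-d}\ge z$ and variance $\varsigma^2=(d+b)/(V-d)$. The derivative of $\mathbb E|q'-q|$ in $\varsigma$ is a positive multiple of

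$$
\int(x-\bar z)\operatorname{sign}(x-z)\,g(x)\,dx
=\int_0^\infty\big[(t-\eta)g(z+t)+(t+\eta)g(z-t)\big]\,dt.
$$

Here $\eta=\bar z-z\ge0$, and $g$ is the product of $\phi$ and the density of the hallucinated score. It is a Gaussian function centered at $\mu\sqrt{V-d}/(V+b)\le z$. Hence $g(z-t)\ge g(z+t)$, and the integral is positive.

Both $d$ and $b$ are nondecreasing in $v$, which proves the first claim. Both are also smallest at $N_c=1$, so it suffices to prove the lower bound in that case.

*Lower bound.* Let $U$ and $Y$ be the standardized versions of $\theta_e$ and the next observation. Since $v\ge V_e/2$, their correlation has magnitude $\rho=\sqrt{d/V_e}\ge c\sqrt{V_e}$. Changing signs if necessary, assume the correlation is positive and $s_e$ records whether $U>t$, for some $t\ge0$. Then

$$
P(Y>0\mid U>t)-P(Y>0\mid U<t)\ge P(Y>0\mid U>0)-\tfrac12=\frac{\arcsin\rho}{\pi}.
$$

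So the laws of $Y$ given the two values of $s_e$ are at total variation distance $\omega\ge c\sqrt{V_e}$. Since $r$ and $Y$ are independent given $s_e$,

$$
\mathrm{TV}(P_{Y\mid r},P_Y)=\omega\,|P(s_e=+1\mid r)-p_e|.
$$

Pinsker's inequality gives $G^{\rm IG}\ge2\omega^2\chi_e$. There are finitely many α-ranks, so $\mathcal W\ge c\,\mathrm{TV}$. Therefore

$$
G^{\rm W}\ge c\,\mathbb E\,\mathrm{TV}(P_{r\mid Y},P_r)=c\,\mathbb E\,\mathrm{TV}(P_{Y\mid r},P_Y)\ge c\,\omega\chi_e.
$$

*Upper bound.* Conditioning on the other signs gives $G^{\rm IG}\le w_e\,\mathbb E\,\mathrm{kl}(q'\|q)$ and $\mathcal W(P_0,P_1)\le w_e$. Apply Lemma 2(a). The last inequality follows from (2), because $h(q)\le q\log(3/q)$ and $x\log(3/x)$ increases on $(0,1]$. ∎

The final lemma uses Cramér's theorem (Dembo and Zeitouni 1998, Section 2.2). Let $S_k$ be a sum of $k$ i.i.d. bounded variables with rate function $I$, and let $x$ be below their mean. Then $\Pr(S_k\le kx)\le\exp(-kI(x))$, and $k^{-1}\log\Pr(S_k\le kx)\to-I(x)$.

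**Lemma 6 [Sample Paths].**

*(a) One observation changes $z_e$ by at most $C$, and changes each of $\Phi(\pm z_e)$ by a bounded factor.*

*(b) The probability that (5) fails is at most $CT\exp(-c\log^2T)$. For a tied pair, the maximum of $|z_e|$ over balanced counts up to $T$ is almost surely $o(\sqrt{\log T})$.*

*(c) For an untied pair, $\mathbb E\exp(\kappa'_e\Lambda_e)<\infty$ whenever $0<\kappa'_e<\kappa_e$.*

*(d) Suppose $\kappa_e<\infty$ and fix $\delta>0$. For all large $L$, there is an integer $\ell_e$ for which the following event has probability at least $\exp(-(\kappa_e+\delta)L)$: we have $z_e\le C$ at all balanced counts up to $(\ell_e,\ell_e)$, and $q_e\le\exp(-L)$ at $(\ell_e,\ell_e)$.*

*Proof.* (a) Observing an entry of variance $v$ changes $\mu_e$ by $O(v)$. It changes $V_e$ by $O(v^2)$, and by at most a bounded factor. Thus $z_e$ changes by $O(\sqrt{V_e})$. Now use $|z_e|\le2B/\sqrt{V_e}$ and $|(\log\Phi)'(z)|\le1+|z|$.

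For the remaining parts, let $S_k$ be the sum of the first $k$ differences between observations of the two entries. At counts $(k,k)$, the score is

$$
Z_k=\frac{S_k}{\sqrt{2\sigma^2(k+\lambda)}}.
$$

By (a), $z_e=Z_{k_e}+O(1)$ at all balanced counts.

(b) Apply Hoeffding's inequality and the law of the iterated logarithm to $S_k$.

(c) Choose a finite $\kappa''\in(\kappa'_e,\kappa_e)$ and let $y>0$. The event $Z_k\le-y$ implies $S_k/k\le-y\sqrt{2\sigma^2/k}$. By the definition of $\kappa_e$, its probability is at most $\exp(-\kappa''y^2/2)$. It is also at most $\exp(-ck)$, since $\Delta_e>0$. Summing the smaller of these two bounds gives

$$
\Pr\Big(\inf_kZ_k<-y\Big)\le C(1+y^2)\exp(-\kappa''y^2/2).
$$

The claim follows because $-\log\Phi(-y-C)=(1+o(1))y^2/2$ as $y\to\infty$.

(d) Choose $x<0$ with $4\sigma^2I_e(x)/x^2\le\kappa_e+\delta/2$, and put $\ell=\ell_e=\lceil4\sigma^2L/x^2+\lambda\rceil$. We use the classical cyclic-shift argument. If $S_\ell\le\ell x$, rotate the $\ell$ increments to start just after a maximizer of $S_k-kx$. The rotated sequence satisfies $S_k\le kx$ for every $k\le\ell$. By exchangeability and Cramér's theorem, for large $L$,

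$$
\Pr(S_k\le kx\text{ for all }k\le\ell)\ge\frac{\Pr(S_\ell\le\ell x)}{\ell}\ge\exp(-(\kappa_e+\delta)L).
$$

On this event, $Z_k\le0$ for $k\le\ell$, and $Z_\ell^2/2\ge(\ell-\lambda)x^2/(4\sigma^2)\ge L$. Both assertions follow. ∎
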